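\documentclass[10pt,onecolumn,conference,letterpaper]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ud}{{\rm d}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Qd}{\dot{\mathcal Q}}
\newcommand{\pf}[1]{\smallskip\noindent{\em #1.}\ }
\newcommand{\epf}{\hfill$\blacksquare$\par\medskip}

\title{\huge Maximal power from a periodic heat bath:\\ overdamped engines of given mean stiffness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider overdamped stochastic engines in contact with a heat bath of periodically varying temperature. We ask how much power can be drawn per degree of freedom when the mean stiffness of the potential (its Laplacian per degree of freedom, averaged over the ensemble and the cycle) is at most $q_0$. We allow anharmonic and interacting potentials, any number of degrees of freedom, and any bounded temperature profile that stays away from zero. We show that the supremum equals the value of a variational problem for ordered scalar functions of time. It is at most $q_0/(4\gamma)$ times the largest variance-to-mean ratio of the temperature over time windows that run from cold to hot, where $\gamma$ is the friction. This bound is asymptotically exact for weak fluctuations, short periods, or small $q_0$. The supremum is approached, as the number of degrees of freedom grows, by multi-well potentials built from random codes. If the temperature is continuous and not constant, harmonic traps fall strictly short of it. For weak sinusoidal fluctuations the maximal power is about $1.217$ times the known harmonic optimum, and we determine the efficiency and the on-off stiffness of all asymptotically optimal engines. The upper bounds rest on a new inequality between the Wasserstein distance and the entropy along the heat flow.
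\end{abstract}

\section{Introduction}

An environment that warms and cools is a source of work, even if its temperature is uniform in space at every instant. A device placed in it has no say in the schedule. It can only adjust the forces that act on its working medium. Classical thermodynamics limits the fraction of heat that such a device converts into work, but is silent on the rate of conversion. Stochastic thermodynamics \cite{sekimoto,seifert} turns the question of rate into a control problem, with a time-varying potential as the input.

Fu, Movilla Miangolarra, Taghvaei, Chen and Georgiou \cite{source} posed this problem for the temperature $T(t)=T_0+\epsilon T_1\cos\omega t$ and a quadratic potential whose gain fluctuates about a nominal value $q_0$. For overdamped dynamics with friction $\gamma$ they obtained, to leading order in $\epsilon$ and with $k_B=1$, the maximal power and the corresponding efficiency
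\begin{equation}\label{eq:source}
\epsilon^2\frac{q_0T_1^2}{8\gamma T_0}\qquad\text{and}\qquad \epsilon\,\frac{\pi}{4}\frac{T_1}{T_0}.
\end{equation}
They left open how the temperature profile matters, and what an optimal potential looks like, in a more general setting. In particular, \eqref{eq:source} might reflect a limit set by the bath, or merely the choice of a harmonic trap.

Explicit optima are known in linear response \cite{brandner,bauer} and for quadratic or other prescribed shapes of the potential \cite{schmiedl,lowfriction,abiuso,ye}. For arbitrary potentials dissipation is a Wasserstein action \cite{aurell}, and power is unbounded unless the control is constrained \cite{fu21}. The closest work to ours is \cite{fu22}, which treats arbitrary temperature profiles. It gives one upper bound under a constraint on the Fisher information, tight as the period tends to zero, and another under a constraint on the mean square force, whose tightness is left open. Interactions and phase transitions are known to improve particular engines \cite{campisi,vroylandt}. We are not aware of an earlier determination of the best that all overdamped engines can do at a finite period.

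The present paper determines this optimum. We keep the resource that appears in \eqref{eq:source}, the mean stiffness $q_0$, and maximize the power per degree of freedom over all potentials in all dimensions. The main results are as follows.
\begin{itemize}
\item For any bounded temperature profile that stays away from zero, the problem reduces exactly to one for ordered scalar functions of time, which we call layers (Theorem~\ref{thm:reduction}). The harmonic problem is the case of one layer.
\item The largest power per unit of stiffness is given in closed form by a variance-to-mean ratio of the temperature over a time window. The same formula gives the maximal power at given $q_0$ within an explicit factor (Theorem~\ref{thm:closed}). We also obtain the sharp bound in terms of the time-averaged mean square force (Corollary~\ref{cor:force}).
\item If the temperature is continuous and not constant, engines with Gaussian states, and hence harmonic traps, are strictly suboptimal at every amplitude, period and stiffness (Theorem~\ref{thm:gauss}).
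\item For weak sinusoidal fluctuations the power in \eqref{eq:source} is multiplied by $1.217\ldots$, and $\pi/4$ is replaced by $0.841\ldots$. Every asymptotically optimal engine is stiff during about $71.5\%$ of the cycle and slack during the rest (Theorem~\ref{thm:sin}).
\end{itemize}
The upper bounds hold in every dimension. They are approached as the dimension grows, by potentials with exponentially many wells.

The upper bounds come from a transport inequality (Theorem~\ref{thm:profile}) that refines the dimensional form of the HWI inequality \cite{ottovillani,eks}. Its ingredients are known: the concavity of entropy power \cite{costa}, and the dimensional evolution variational inequality of \cite{eks} (see also \cite{bgg}). The engines that meet the bounds use Gaussian superposition codes \cite{cover}. The phase transitions of such codes, which are related to the generalized random energy model \cite{derrida}, were analyzed in \cite{merhav,bustin}. We borrow the codes from that literature and prove the estimates that we need.

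Section~\ref{sec:model} sets up the model and Section~\ref{sec:reduction} proves the reduction. Sections~\ref{sec:general} and~\ref{sec:sin} treat general and sinusoidal profiles, respectively. Section~\ref{sec:CR} lists what remains open.

\section{Stochastic thermodynamic model}\label{sec:model}

\subsection{Overdamped Langevin equation}
The working medium has $d$ degrees of freedom and obeys
\[
\gamma\,\ud X_t=-\nabla U(t,X_t)\,\ud t+\sqrt{2\gamma T(t)}\,\ud B_t,\qquad X_t\in\mR^d .
\]
We set $k_B=1$. Throughout, $T$ is measurable, $\tau$-periodic and not almost everywhere constant, with $0<T_{\min}\le T\le T_{\max}<\infty$. Functions of time are $\tau$-periodic, and $\av{\cdot}$ is the average over a period. The density $\rho_t$ of $X_t$ solves the Fokker--Planck equation
\begin{equation}\label{eq:FP}
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v=-\tfrac1\gamma\left(\nabla U+T\nabla\log\rho\right).
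\end{equation}

An {\em engine} is a periodic pair $(U,\rho)$ in which $U(t,\cdot)$ is $C^2$ for almost every $t$, $\rho_t$ is a weakly continuous distributional solution of \eqref{eq:FP}, and
\begin{equation}\label{eq:integrable}
\int_0^\tau\!\!\int\left(|x|^2+|\nabla U|^2+|\Delta U|+|\nabla\log\rho|^2\right)\rho\,\ud x\,\ud t<\infty .
\end{equation}
The potential may jump in time and may couple the coordinates in any way.

\subsection{Heat, power and stiffness}
Extensive quantities are counted per degree of freedom. The rate of heat uptake \cite{sekimoto,source} and the {\em stiffness} are
\[
\Qd(t)=\frac1{\gamma d}\,\E\left[T\Delta U-|\nabla U|^2\right],\qquad q(t)=\frac1d\,\E[\Delta U].
\]
For $U=\frac12q(t)|x|^2$ the stiffness is the control gain. By the first law, the work delivered in a cycle is the net heat absorbed. The power, the efficiency (as defined in \cite{source}) and the mean stiffness are therefore
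\[
P=\av{\Qd},\qquad \eta=\frac{P}{\av{(\Qd)_+}},\qquad \bar q=\av{q}.
\]
Our problem is to find, for $q_0>0$,
\begin{equation}\label{eq:problem}
P^*(q_0)=\sup\{P:\ \text{engines in any dimension with }\bar q\le q_0\}.
\end{equation}

Define the entropy and the Fisher information of a density by
\[
s(\rho)=-\frac1d\int\rho\log\rho-\frac12\log(2\pi e),\qquad J(\rho)=\frac1d\int|\nabla\log\rho|^2\rho .
\]
Thus $N(0,\sigma^2I)$ has $s=\log\sigma$ and $J=\sigma^{-2}$. Let $w(\rho,\nu)$ be the quadratic Wasserstein distance divided by $\sqrt d$. For an engine, write $s(t)=s(\rho_t)$, $J(t)=J(\rho_t)$ and $a(t)=\E|v|^2/d$. By \cite[Thm.~8.3.1 and Secs.~10.1, 10.4]{ags}, $s(t)$ is absolutely continuous, $\dot s=-\E[v\cdot\nabla\log\rho]/d$, and
\begin{equation}\label{eq:speed}
w(\rho_t,\rho_{t'})\le\int_t^{t'}\!\sqrt a,\qquad \dot s^2\le aJ .
\end{equation}
Substituting $\nabla U=-\gamma v-T\nabla\log\rho$ and integrating by parts gives
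\begin{equation}\label{eq:identities}
q=TJ-\gamma\dot s,\qquad \tfrac1d\,\E|\nabla U|^2=\gamma^2a-2\gamma T\dot s+T^2J,\qquad \Qd=T\dot s-\gamma a .
\end{equation}
In particular,
\begin{equation}\label{eq:Pq}
P=\av{T\dot s-\gamma a},\qquad \bar q=\av{TJ}.
\end{equation}

\subsection{Entropy along the heat flow}
Let $\rho,\nu$ have finite second moment and finite Fisher information, and let $\rho^r=\rho*N(0,rI)$ for $r\ge0$. We use four known facts.
\begin{itemize}
\item[(H1)] $J(\rho^r)$ is continuous and nonincreasing on $[0,\infty)$, and $\frac{\ud}{\ud r}s(\rho^r)=\frac12J(\rho^r)$. Any law convolved with $N(0,rI)$ has $J\le1/r$ \cite{stam}.
\item[(H2)] The function $r\mapsto e^{2s(\rho^r)}$ is concave \cite{costa}. Its derivative $Je^{2s}$ is thus nonincreasing. It tends to $1$, because $r\le e^{2s(\rho^r)}\le r+\frac1d\int|x|^2\rho$.
\item[(H3)] The function $r\mapsto w(\rho^r,\nu)^2$ is locally absolutely continuous, and $\frac{\ud}{\ud r}w(\rho^r,\nu)^2\le1-e^{s(\nu)-s(\rho^r)}$ almost everywhere. This is \cite[Thm.~3.17]{eks} with $K=0$ and $N=d$.
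\item[(H4)] $e^{s(\nu)-s(\rho)}\le1+w(\rho,\nu)\sqrt{J(\rho)}$. This follows from (H3) as $r\to0$, since the heat flow has speed at most $\frac12\sqrt J$.
\end{itemize}

\section{Reduction to scalar layers}\label{sec:reduction}

\subsection{Layered cycles}
A {\em layered cycle} is a finite family $y=(y_1,\dots,y_n)$ of periodic $H^1$ functions of time with $0<y_1\le y_2\le\dots\le y_n$. Let $\mu(t)=\frac1n\#\{k:y_k(t)=y_1(t)\}$ be the fraction of layers that touch the lowest one, and set
\begin{equation}\label{eq:layered}
s_y=\log y_1,\qquad J_y=\frac1{\mu\,y_1^2},\qquad a_y=\frac1n\sum_{k=1}^n\dot y_k^2 .
\end{equation}
As in \eqref{eq:Pq}, put $P_y=\av{T\dot s_y-\gamma a_y}$ and $\bar q_y=\av{TJ_y}$.

\begin{thm}\label{thm:reduction}
For every $q_0>0$,
\[
P^*(q_0)=\sup\{P_y:\ y\text{ is a layered cycle with }\bar q_y\le q_0\}.
\]
Moreover, the supremum in \eqref{eq:problem} restricted to dimension $d$ tends to $P^*(q_0)$ as $d\to\infty$.
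\end{thm}

\begin{remark}
With one layer, $y_1$ is the standard deviation in a harmonic trap, and we recover the overdamped problem of \cite{source} before any expansion in $\epsilon$. With many layers, the lowest one sets the entropy. Each of the others lowers the stiffness while it touches the lowest one, and dissipates whenever it moves. The theorem says that anharmonicity and interactions offer nothing beyond this trade-off.
\end{remark}

\subsection{A transport inequality}
Let $\varphi$ be either $\varphi(s)=e^s$ or $\varphi(s)=s$, and put
\[
m(\rho)=\frac1{\varphi'(s(\rho))^2J(\rho)} .
\]
By (H1) and (H2), $m(\rho^r)$ is continuous and nondecreasing in $r$. Its limit is $\bar m=1$ for the first choice of $\varphi$ and $\bar m=\infty$ for the second. For $0\le u<\bar m$, run the heat flow until $m$ reaches $u$ and record the entropy:
\[
r_\rho(u)=\min\{r\ge0:m(\rho^r)\ge u\},\qquad Y_\rho(u)=\varphi\big(s(\rho^{r_\rho(u)})\big).
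\]
The {\em profile} $Y_\rho$ is nondecreasing, and it equals $\varphi(s(\rho))$ on $[0,m(\rho))$.

\begin{thm}\label{thm:profile}
For both choices of $\varphi$, and all densities $\rho,\nu$ on $\mR^d$ with finite second moment and finite Fisher information,
\begin{equation}\label{eq:profile}
\int_0^{\bar m}\big(Y_\rho(u)-Y_\nu(u)\big)^2\,\ud u\le w(\rho,\nu)^2 .
\end{equation}
\end{thm}

\pf{Proof}
Write $\phi(\rho)=\varphi(s(\rho))$. By (H1), $\frac{\ud}{\ud r}\phi(\rho^r)=1/(2m\varphi')$. Hence (H3) gives
\begin{equation}\label{eq:evi2}
\frac{\ud}{\ud r}w(\rho^r,\nu)^2\le\frac{\phi(\rho^r)-\phi(\nu)}{\varphi'(s(\rho^r))}
=m(\rho^r)\,\frac{\ud}{\ud r}\big(\phi(\rho^r)-\phi(\nu)\big)^2 ,
\end{equation}
where for $\varphi(s)=s$ we used $1-e^x\le-x$. In the same way, (H4) applied in both directions gives
\begin{equation}\label{eq:hwi2}
\min\{m(\rho),m(\nu)\}\,\big(\phi(\rho)-\phi(\nu)\big)^2\le w(\rho,\nu)^2 .
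\end{equation}

We now move both densities along the heat flow while keeping their values of $m$ matched. Fix $L<\bar m$ and an integer $N$, and let $u_k=kL/N$. Let $\rho_k$ and $\nu_k$ be the two densities at flow times $r_\rho(u_k)$ and $r_\nu(u_k)$. Put $D_k=w(\rho_k,\nu_k)^2$ and $e_k=Y_\rho(u_k)-Y_\nu(u_k)$.

Pass from $(\rho_{k-1},\nu_{k-1})$ to $(\rho_k,\nu_k)$ by flowing first one density and then the other. Whenever a density moves, its value of $m$ lies in $[u_{k-1},u_k]$. Let $C$ be the diameter of the set of values taken by the two profiles on $[0,L]$. Replacing $m$ by $u_k$ in \eqref{eq:evi2} then causes an error of at most $2CL/N$ times the increase of $\phi$. Summing over $k$, and then summing by parts, we obtain
\[
D_N-D_0\le\sum_{k=1}^Nu_k\big(e_k^2-e_{k-1}^2\big)+\frac{4C^2L}N
=Le_N^2-\frac LN\sum_{k=0}^{N-1}e_k^2+\frac{4C^2L}N .
\]
By \eqref{eq:hwi2}, $Le_N^2\le D_N$. Therefore
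\[
\frac LN\sum_{k=0}^{N-1}e_k^2\le w(\rho,\nu)^2+\frac{4C^2L}N .
\]
The profiles are monotone, so the Riemann sums converge. Let $N\to\infty$ and then $L\uparrow\bar m$.
\epf

For $\varphi(s)=e^s$, the profile of $N(0,\sigma^2I)$ is the constant $\sigma$, and \eqref{eq:profile} is an equality between two such laws. Comparison with a Gaussian also shows that, for this $\varphi$, every profile lies in $L^2(0,1)$.

\subsection{From engines to layers}
Consider an engine and a number $\ell>0$, with $\ell=1/n$ if $\varphi(s)=e^s$. For $k\ell\le\bar m$, let $y_k(t)$ be the mean of $Y_{\rho_t}$ over $((k-1)\ell,k\ell)$. This is defined for almost every $t$. Write $m(t)=m(\rho_t)$ and $K(t)=\max\{1,\lfloor m(t)/\ell\rfloor\}$. Then
\begin{equation}\label{eq:K}
\ell K(t)\ge\tfrac12m(t),\qquad \ell K(t)\to m(t)\quad\text{as }\ell\to0 .
\end{equation}

\begin{lemma}\label{lem:layers}
The $y_k$ agree almost everywhere with periodic $H^1$ functions. For almost every $t$,
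\[
\varphi(s)\le y_1=\dots=y_{K(t)},\qquad y_k\le y_{k+1},\qquad \ell\sum_k\dot y_k^2\le a .
\]
Moreover, $\frac{\ud}{\ud t}\varphi^{-1}(y_1)\to\dot s$ in $L^1$ as $\ell\to0$.
\end{lemma}

\pf{Proof}
The order relations follow from the shape of the profile. By Jensen's inequality, Theorem~\ref{thm:profile} and \eqref{eq:speed},
\[
\ell\sum_k\big(y_k(t)-y_k(t')\big)^2\le\Big(\int_t^{t'}\!\sqrt a\Big)^2 .
\]
This gives the $H^1$ regularity and the bound on the derivatives.

Absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Hence $\ell K\dot y_1^2\le a$. Since $\varphi'$ is nondecreasing, \eqref{eq:K} yields
\[
\Big|\frac{\ud}{\ud t}\varphi^{-1}(y_1)\Big|\le\frac{\sqrt{2a/m}}{\varphi'(s)}=\sqrt{2aJ},
\]
which is integrable. On $\{m(t)\ge\ell\}$ we have $y_1=\varphi(s)$, so the derivative equals $\dot s$ almost everywhere there. These sets exhaust the period up to a null set, and dominated convergence applies.
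\epf

\subsection{From layers to engines}

\begin{prop}\label{prop:realize}
Let $y$ be a layered cycle and let $0<\zeta<1$. For all large $d$ there is an engine in dimension $d$ such that, for almost every $t$,
\[
|s-s_y|\le\zeta,\qquad J\le(1+\zeta)J_y,\qquad a\le(1+2\zeta)a_y .
\]
As $\zeta\to0$, these engines satisfy $\av{T\dot s}\to\av{T\dot s_y}$.
\end{prop}

\pf{Proof}
Here $o(1)$ refers to $d\to\infty$ and is uniform in $t$.

{\em Step 1: a superposition code.} For $k=2,\dots,n$, draw a codebook $c_k(1),\dots,c_k(N_k)$ of independent standard Gaussian vectors in $\mR^d$, with
\[
N_k=\big\lceil(k/(k-1))^{d/2}\big\rceil .
\]
Given the codebooks, let $C_1$ be standard Gaussian and let $C_k=c_k(i_k)$ with $i_k$ uniform, all independently. Put $b_k=y_k/\sqrt n$, and let $\pi_t$ be the density of $X=\sum_kb_k(t)C_k$ given the codebooks.

Revealing the indices $i_k$ with $k>j$ lowers the total entropy by at most $\log\prod_{k>j}N_k\le\log\big(2^n(n/j)^{d/2}\big)$. Gaussians maximize entropy at given variance. Hence, for $r\ge0$ and $1\le j\le n$,
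\begin{equation}\label{eq:upper}
e^{2s(\pi_t^r)}\le4^{n/d}\,\frac nj\Big(r+b_1^2+\sum_{k=2}^jb_k^2\,\frac{\E[|C_k|^2\mid\text{codebooks}]}d\Big).
\end{equation}
In particular, $s(\pi_t)\le\log y_1+\frac nd\log2$.

{\em Step 2: the entropy of the code.} We bound $\E\log\pi_t(X)$, where the expectation includes the codebooks. By symmetry, assume that all the true indices are $1$. Condition on $Z_1=C_1$ and on $Z_k=c_k(1)$ for $k\ge2$.

The density $\pi_t(X)$ is an average, over index vectors $i$, of Gaussian kernels of variance $b_1^2$. To each $i$ associate the set $A=\{1\}\cup\{k:i_k\ne1\}$. Averaging its kernel over the remaining codewords gives
\[
(2\pi V_A)^{-d/2}e^{-|G_A|^2/2},\qquad V_A=\sum_{k\in A}b_k^2,\qquad G_A=V_A^{-1/2}\sum_{k\in A}b_kZ_k .
\]
Each $G_A$ is standard Gaussian, and $V_A\ge|A|y_1^2/n$. The fraction of index vectors with a given $A$ is at most
\[
\prod_{k\notin A}\Big(\frac{k-1}k\Big)^{d/2}\le\prod_{k=|A|+1}^n\Big(\frac{k-1}k\Big)^{d/2}=\Big(\frac{|A|}n\Big)^{d/2}.
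\]
It follows that
\[
\E[\pi_t(X)\mid Z]\le2^n(2\pi y_1^2)^{-d/2}\exp\big(-\tfrac12\min_A|G_A|^2\big).
\]
Since $\E\min_A|G_A|^2\ge d-2^n\sqrt{2d}$, Jensen's inequality gives $\E\,s(\pi_t)\ge\log y_1-O(d^{-1/2})$.

The nonnegative random variable
\[
\big\langle\log y_1+\tfrac nd\log2-s(\pi_t)\big\rangle+\sum_{k\ge2}\big|\tfrac1d\E[|C_k|^2\mid\text{codebooks}]-1\big|
\]
therefore has mean $O(d^{-1/2})$. Fix codebooks for which it does not exceed its mean. Translate each codebook to have mean zero, which changes no entropy and does not increase second moments. Then $s(\pi_t)\to\log y_1(t)$ in $L^1$, and
\[
J(\pi_t)\le b_1(t)^{-2},\qquad w(\pi_t,\pi_{t'})^2\le(1+o(1))\sum_k\big(b_k(t)-b_k(t')\big)^2 .
\]
By (H4), the functions $t\mapsto s(\pi_t)$ are equicontinuous. Thus $s(\pi_t)=\log y_1(t)+o(1)$ uniformly.

{\em Step 3: the Fisher information.} The state of the engine is $\rho_t=\pi_t^{r}$ with $r=\zeta b_1(t)^2$. Apply \eqref{eq:upper} with $j=n\mu(t)$, so that $b_1=\dots=b_j$. This gives
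\[
y_1^2-o(1)\le e^{2s(\pi_t)}\le e^{2s(\rho_t)}\le y_1^2(1+\zeta/j)+o(1),
\]
and hence the claim on $s$. By the concavity in (H2),
\[
J(\rho_t)\,e^{2s(\rho_t)}\le\frac{e^{2s(\rho_t)}-e^{2s(\pi_t)}}{r}\le\frac nj+o(1)=\frac1\mu+o(1),
\]
which gives the claim on $J$.

{\em Step 4: the potential.} The density $\rho_t$ is the law of $\sqrt{1+\zeta}\,b_1C_1+\sum_{k\ge2}b_kC_k$. Its squared speed in the metric $w$ is thus at most $(1+\zeta)(1+o(1))a_y$. By \cite[Thm.~8.3.1]{ags}, there is a Borel field $v$ that solves the continuity equation, has $\E|v|^2/d$ equal to this squared speed, and is an $L^2(\rho_t)$-limit of gradients for almost every $t$.

Since $\rho_t$ is smooth and positive, $v=\nabla\Phi$ with $\nabla\cdot(\rho_t\nabla\Phi)=-\partial_t\rho_t$. By elliptic regularity, $\Phi(t,\cdot)$ is smooth. The potential
\[
U=-\gamma\Phi-T\log\rho
\]
satisfies \eqref{eq:FP}. For a finite Gaussian mixture with common covariance, $\nabla^2\log\rho$ is bounded, and $|\partial_t\log\rho|\le C|\dot b|(1+|x|^2)$. Together with $\Delta\Phi=-\partial_t\log\rho-\nabla\Phi\cdot\nabla\log\rho$, this gives \eqref{eq:integrable}.

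Finally, $\dot s^2\le aJ$ and $J_y$ is bounded, so $\dot s$ stays bounded in $L^2$ as $\zeta\to0$. Since $s\to s_y$ uniformly, $\dot s\to\dot s_y$ weakly in $L^2$.
\epf

\pf{Proof of Theorem~\ref{thm:reduction}}
Replacing $y$ by $cy$ multiplies $J_y$ by $c^{-2}$ and $a_y$ by $c^2$, and leaves $\dot s_y$ unchanged. A vanishing excess of stiffness can thus be removed at a vanishing cost in power. Proposition~\ref{prop:realize} therefore shows that, in all large dimensions, engines with $\bar q\le q_0$ come arbitrarily close to the power of any layered cycle with $\bar q_y\le q_0$.

Conversely, apply Lemma~\ref{lem:layers} to an engine, with $\varphi(s)=e^s$ and $\ell=1/n$. The result is a layered cycle with $a_y\le a$ and $\mu\ge\ell K$, so that
\[
J_y\le\frac{e^{-2s}}{\ell K}=\frac{m}{\ell K}\,J .
\]
By \eqref{eq:K} and dominated convergence, $\limsup_n\bar q_y\le\bar q$. The last claim of the lemma gives $\liminf_nP_y\ge P$.
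\epf

\begin{remark}
The same proof applies under the pointwise constraint $J(t)\le J_{\max}$ studied in \cite{fu22}. In that case $m(t)$ is bounded below, so $m/(\ell K)\to1$ uniformly. The supremum over engines in all dimensions then equals the supremum over layered cycles with $J_y\le J_{\max}$, for every period.
\end{remark}

\section{Performance for general temperature profiles}\label{sec:general}

\subsection{Analysis for maximal power}
A {\em window} is a time interval $W=[t_1,t_2]$ with $0<|W|\le\tau$. For a bounded periodic function $f$, let $f_W$ and $\Var_W(f)$ be its mean and variance over $W$. We call $W$ {\em rising} for $f$ if
\[
\int_{t_1}^t(f-f_W)\le0\qquad\text{for all }t\in W .
\]
For $f=T$, this says that every initial part of the window is on average no warmer than the whole. A full period is rising if it starts at a maximum of the primitive of $f-\av f$. For a bounded weight $g$ with a positive lower bound, define
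\[
\Lambda(f,g)=\sup_{W\text{ rising for }f}\ \frac{\Var_W(f)}{g_W}.
\]

\begin{thm}\label{thm:closed}
For every $q_0>0$,
\begin{equation}\label{eq:closed}
e^{-\delta}\,\frac{q_0}{4\gamma}\Lambda(T,T)\le P^*(q_0)\le\frac{q_0}{4\gamma}\Lambda(T,T),
\qquad \delta=\frac{q_0\tau\,(T_{\max}-T_{\min})}{4\gamma\,T_{\min}} .
\end{equation}
In particular, the supremum of $P/\bar q$ over all engines is exactly $\Lambda(T,T)/(4\gamma)$.
\end{thm}

The upper bound follows from a more general inequality, which we use again below.

\begin{prop}\label{prop:window}
For every engine, and all $f$ and $g$ as above,
\begin{equation}\label{eq:window}
\av{f\dot s}\le\sqrt{\Lambda(f,g)\,\av a\,\av{gJ}} .
\end{equation}
\end{prop}

\pf{Proof}
Write $\Lambda=\Lambda(f,g)$. We first show that every periodic $H^1$ function $z\ge0$ satisfies
\begin{equation}\label{eq:scalar}
-\av{f\dot z}\le\sqrt{\Lambda\,\av{\dot z^2}\,\av{g\one_{z>0}}} .
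\end{equation}
Subtracting $\min z$, we may assume that $z$ vanishes somewhere. The closure $W$ of a component of $\{z>0\}$ is then a window, and $z=0$ at its ends. Let $F$ be a primitive of $f$ on $W$, and let $\hat F$ be its least concave majorant.

Almost everywhere on $\{F=\hat F\}$ we have $\hat F'=f$. On each component $W'$ of $\{F<\hat F\}$ we have $\hat F'=f_{W'}$, and $W'$ is rising. Hence $\int_W(f-\hat F')^2\le\Lambda\int_Wg$. Since $\hat F'$ is bounded and nonincreasing, $\int_W\hat F'\dot z=-\int_Wz\,\ud\hat F'\ge0$. Therefore
\[
-\int_Wf\dot z\le-\int_W(f-\hat F')\dot z\le\Big(\Lambda\int_Wg\int_W\dot z^2\Big)^{1/2}.
\]
Summing over the components with the Cauchy--Schwarz inequality gives \eqref{eq:scalar}.

Now take the layers $y_k$ of Lemma~\ref{lem:layers} with $\varphi(s)=s$. Put
\[
H_k=\frac{y_1+\dots+y_k}k,\qquad z_k=k(y_{k+1}-H_k),\qquad c_k=\frac1{k(k+1)} .
\]
Then $z_k\ge0$ and $H_{k+1}-H_k=c_kz_k$. Induction on $n$ gives
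\[
y_1=H_n-\sum_{k<n}c_kz_k,\qquad n\dot H_n^2+\sum_{k<n}c_k\dot z_k^2=\sum_{k\le n}\dot y_k^2\le\frac a\ell .
\]
Also, $z_k(t)=0$ for $k<K(t)$, so $\sum_kc_k\one_{z_k>0}\le\sum_{k\ge K}c_k=1/K$. Applying \eqref{eq:scalar} to each $z_k$, and then the Cauchy--Schwarz inequality, we find
\[
\av{f\dot y_1}\le\|f\|_\infty\sqrt{\frac{\av a}{n\ell}}+\sqrt{\Lambda\,\av a\,\Big\langle\frac g{\ell K}\Big\rangle}.
\]
Let $n\to\infty$ and then $\ell\to0$. Here $m=1/J$, so \eqref{eq:K} and Lemma~\ref{lem:layers} yield \eqref{eq:window}.
\epf

\pf{Proof of Theorem~\ref{thm:closed}}
By \eqref{eq:Pq} and \eqref{eq:window},
\[
P\le\sqrt{\Lambda(T,T)\av a\bar q}-\gamma\av a\le\frac{\bar q}{4\gamma}\Lambda(T,T).
\]

For the lower bound, let $W$ be rising for $T$. Set $z(t)=\int_{t_1}^t(T_W-T)\ge0$ on $W$, and $z=0$ on the rest of the period. For $b,\kappa>0$ and $n\ge2$, consider the layered cycle
\begin{equation}\label{eq:cycle}
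y_1=\sqrt n\,b\,e^{-\kappa z},\qquad y_2=\dots=y_n=\sqrt n\,b .
\end{equation}
With $D=\av{(T-T_W)^2\one_W}$ and $Z=\max z$, it satisfies
\begin{equation}\label{eq:cycle2}
\av{T\dot s_y}=\kappa D,\qquad \av{a_y}\le b^2\kappa^2D,\qquad J_y\le\frac{e^{2\kappa Z}}{b^2}\one_W+\frac1{nb^2}.
\end{equation}
Let $B=\av{T\one_W}$, and choose $b^2=e^\delta B/q_0$ and $\kappa=1/(2\gamma b^2)$. Since $Z\le|W|(T_{\max}-T_{\min})/4$ and $B\ge|W|T_{\min}/\tau$, we have $2\kappa Z\le\delta e^{-\delta}<\delta$. Hence $\bar q_y\le q_0$ for large $n$, while
\[
P_y\ge\frac D{4\gamma b^2}=e^{-\delta}\frac{q_0}{4\gamma}\,\frac{\Var_W(T)}{T_W}.
\]
Apply Theorem~\ref{thm:reduction} and take the supremum over $W$. The last claim follows as $q_0\to0$.
\epf

\begin{remark}\label{rem:potential}
The engine that realizes \eqref{eq:cycle} has an explicit potential. Only the Gaussian layer moves, so the state is a fixed set of about $n^{d/2}$ points $x_i$, smoothed with variance $r(t)=(1+\zeta)b^2e^{-2\kappa z(t)}$. It solves \eqref{eq:FP} with
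\[
U(t,x)=-\Big(T(t)-\frac\gamma2\dot r(t)\Big)\log\sum_i\exp\Big(-\frac{|x-x_i|^2}{2r(t)}\Big).
\]
Inside the window the wells are narrow enough to be told apart, and the medium is stiff. Outside they merge into one broad cloud. In high dimension the change occurs abruptly, at the decoding threshold of the code. The medium can thus shed almost all of its stiffness with almost no motion, whereas a harmonic trap would have to expand.
\end{remark}

\begin{remark}
Since $\Var_W(T)\le(T_{\max}-T_W)(T_W-T_{\min})$, we always have $\Lambda(T,T)\le(\sqrt{T_{\max}}-\sqrt{T_{\min}})^2$. Equality holds for a cycle between two baths at $T_c<T_h$: take a window around the switch from cold to hot with $T_W=\sqrt{T_hT_c}$. In that case $\sup P/\bar q=(\sqrt{T_h}-\sqrt{T_c})^2/(4\gamma)$, which has the form of the Curzon--Ahlborn power \cite{curzon}.
\end{remark}

\subsection{Power under a constraint on the force}
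A different weight in Proposition~\ref{prop:window} gives the sharp bound in terms of $\bar M=\av{\E|\nabla U|^2}/(\gamma d)$.

\begin{cor}\label{cor:force}
Let $R=\sup_W\sqrt{(T^2)_W}/T_W$, where $W$ ranges over the windows that are rising for $T$. The supremum of $P/\bar M$ over all engines is $(R-1)/2$.
\end{cor}

\pf{Proof}
We have $\Lambda(T,T^2)=1-R^{-2}$. By \eqref{eq:identities}, the inequality of arithmetic and geometric means, and \eqref{eq:window},
\[
(R-1)\bar M-2P=(R+1)\gamma\av a+\frac{R-1}\gamma\av{T^2J}-2R\av{T\dot s}\ge0 .
\]
For sharpness, take a rising window with ratio $R_W>1$. Use \eqref{eq:cycle} with $\kappa=\beta/(\gamma b^2)$ and $\beta=R_W/(R_W+1)$, and realize it by Proposition~\ref{prop:realize}. Let $\zeta\to0$, $n\to\infty$ and $b\to\infty$, in this order. By \eqref{eq:cycle2}, the lower limit of $P/\bar M$ is at least
\[
\frac{\beta(1-\beta)D}{(\beta^2-2\beta)D+\av{T^2\one_W}}=\frac{R_W-1}2 .
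\]
Taking the supremum over $W$ completes the proof.
\epf

\begin{remark}
Under the constraint $\E|\nabla U|^2\le\gamma M$ at all times, \cite[Prop.~4]{fu22} bounds the total power by $\frac M4\av{(T_{\max}-T)/T}$, and \cite[Rem.~4]{fu22} leaves open whether this is tight. It is not. For fluctuations of size $\epsilon$ that bound is of order $\epsilon$, while ours is $(R-1)M/2=O(\epsilon^2)$. For two baths ours equals $M(\sqrt{T_h}-\sqrt{T_c})^2/(4\sqrt{T_hT_c})$. This is less than the lower bound stated in the abstract of \cite{fu21}, which therefore cannot hold if the constraint is imposed throughout the cycle.
\end{remark}

\subsection{Harmonic traps are strictly suboptimal}
Call an engine {\em Gaussian} if all its states are Gaussian. This covers every quadratic potential with bounded coefficients, including networks of coupled traps. Indeed, over one period the state is then mapped linearly and receives nondegenerate Gaussian noise. A periodic covariance forces the linear map to be stable, so the periodic law is Gaussian.

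\begin{thm}\label{thm:gauss}
Let $T$ be continuous and not constant, and let $q_0>0$. The supremum of $P$ over Gaussian engines in all dimensions with $\bar q\le q_0$ is strictly less than $P^*(q_0)$.
\end{thm}

\pf{Proof}
Running independent copies of two engines, with equal total dimensions, averages their values of $P$ and $\bar q$. Thus $P^*$ is midpoint concave. It is also finite and nondecreasing, hence concave. It is unbounded: for smooth $h$ with $\av{T\dot h}>0$, the one-layer cycle $ce^{kh}$ has power tending to $k\av{T\dot h}$ as $c\to0$.

So $P^*$ has a supergradient $\lambda>0$ at $q_0$. Put $G=P^*(q_0)-\lambda q_0$. By Theorem~\ref{thm:reduction},
\begin{equation}\label{eq:G}
P_y-\lambda\bar q_y\le G\qquad\text{for every layered cycle }y .
\end{equation}
Large constant cycles show that $G\ge0$.

{\em Step 1: no one-layer cycle attains \eqref{eq:G}.} Suppose that $\sigma$ does. It then maximizes $\av{T\dot\sigma/\sigma-\gamma\dot\sigma^2-\lambda T/\sigma^2}$. By the Euler--Lagrange equation, $T/\sigma-2\gamma\dot\sigma$ is absolutely continuous. Since $T$ is continuous, $\sigma$ is $C^1$.

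Let $\sigma_+=\max\sigma$ and $E=\{\sigma\ge\sigma_+-\beta\}$, with $\beta>0$. Consider the two-layer cycle
\[
y_1=\sqrt2\,\sigma,\qquad y_2=\sqrt2\,\max\{\sigma,\sigma_+-\beta\}.
\]
It has $\dot s_y=\dot\sigma/\sigma$. Off $E$ it has the same $J$ and $a$ as $\sigma$, while on $E$ it halves $J$ and doubles $a$. Hence
\[
P_y-\lambda\bar q_y=G+\Big\langle\one_E\Big(\frac{\lambda T}{2\sigma^2}-\gamma\dot\sigma^2\Big)\Big\rangle .
\]
As $\beta\to0$, $\sup_E|\dot\sigma|\to0$. The last term is then positive, which contradicts \eqref{eq:G}.

{\em Step 2: a uniform gap.} We claim that there is $c\in(0,\lambda]$ such that every one-layer cycle satisfies
\begin{equation}\label{eq:gap}
G-P_\sigma+\lambda\bar q_\sigma\ge c\,(\bar q_\sigma-q_0/2).
\end{equation}
Otherwise there is a sequence with $\bar q_\sigma>q_0/2$ and $(G-P_\sigma+\lambda\bar q_\sigma)/\bar q_\sigma\to0$. Eventually $P_\sigma\ge\lambda\bar q_\sigma/2>0$. The Cauchy--Schwarz inequality then gives $\av{\dot\sigma^2}\le C\bar q_\sigma$ and $\av{|\dot\sigma|/\sigma}\le C\bar q_\sigma$, with $C$ constant along the sequence.

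From $\sigma_+/\sigma\le1+\tau\av{\dot\sigma^2}^{1/2}/\sigma$ and Jensen's inequality we get $\av{\log(\sigma_+/\sigma)}\le\log(1+C'\bar q_\sigma)$. Choose a smooth periodic $\tilde T$ with $C\|T-\tilde T\|_\infty\le\lambda/4$. Integrating by parts,
\[
\tfrac\lambda2\bar q_\sigma\le\av{T\dot\sigma/\sigma}\le\tfrac\lambda4\bar q_\sigma+\|\tilde T'\|_\infty\log(1+C'\bar q_\sigma).
\]
Thus $\bar q_\sigma$ is bounded, and so are $\av{\dot\sigma^2}$ and the oscillation of $\log\sigma$. Since also $\bar q_\sigma>q_0/2$, the functions $\sigma$ are bounded above and away from zero. A subsequence converges uniformly, and weakly in $H^1$. By upper semicontinuity its limit attains \eqref{eq:G}, contrary to Step~1.

{\em Step 3: Gaussian engines.} Let $\sigma_1(t)\le\dots\le\sigma_d(t)$ be the square roots of the eigenvalues of the covariance $\Sigma_t$. Then $s=\frac1d\sum_i\log\sigma_i$ and $J=\frac1d\sum_i\sigma_i^{-2}$. The formula for the Wasserstein distance between Gaussians, and Mirsky's inequality for singular values \cite{mirsky}, give
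\[
d\,w(\rho_t,\rho_{t'})^2\ge\min_{O\text{ orthogonal}}\big\|\Sigma_t^{1/2}-\Sigma_{t'}^{1/2}O\big\|_F^2\ge\sum_i\big(\sigma_i(t)-\sigma_i(t')\big)^2 .
\]
So each $\sigma_i$ is a one-layer cycle, with $P\le\frac1d\sum_iP_{\sigma_i}$ and $\bar q=\frac1d\sum_i\bar q_{\sigma_i}$. If $\bar q\le q_0$, averaging \eqref{eq:gap} gives
\[
P^*(q_0)-P\ge c\,(\bar q-q_0/2)+\lambda(q_0-\bar q)\ge cq_0/2 ,
\]
and $c$ does not depend on the engine.
\epf

\section{Performance for sinusoidal temperature}\label{sec:sin}

We return to $T(t)=T_0+\epsilon T_1\cos\omega t$, with $\tau=2\pi/\omega$. We keep $T_0,T_1,\omega,\gamma,q_0>0$ fixed and let $\epsilon\to0$. Let $\psi\approx2.2467$ be half of the first positive root of $\tan x=x$, and put
\[
W_*=\{t:|\omega t+\pi/2|\le\psi\},\qquad \alpha=\frac{|W_*|}\tau=\frac\psi\pi\approx0.715,\qquad V=\sin^2\psi\approx0.6086 .
\]
The window $W_*$ is centered at the instant of fastest warming.

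\begin{thm}\label{thm:sin}
(i) The maximal power is
\[
P^*(q_0)=2V\,\epsilon^2\frac{q_0T_1^2}{8\gamma T_0}+O(\epsilon^3),\qquad 2V=1.217\ldots
\]
(ii) Consider any family of engines, indexed by $\epsilon$ and of arbitrary dimensions, with $\bar q\le q_0$ and $P/P^*(q_0)\to1$. Then, in $L^1$ over a period,
\begin{equation}\label{eq:shape}
q(t)\to\frac{q_0}\alpha\one_{W_*}(t),\qquad \frac{\Qd(t)}\epsilon\to\frac{q_0T_1}{2\gamma\alpha}\cos(\omega t)\,\one_{W_*}(t),
\end{equation}
and the efficiency is
\[
\eta=\psi(1+\cos\psi)\,\epsilon\frac{T_1}{T_0}+o(\epsilon),\qquad \psi(1+\cos\psi)=0.841\ldots
\]
\end{thm}

\subsection{Analysis for maximal power}
\pf{Proof of (i)}
Let $\theta(t)=\cos\omega t$. For the window with center $t_0$ and length $2u/\omega$, where $0<u\le\pi$, direct integration gives
\begin{equation}\label{eq:var}
\Var_W(\theta)=\frac12\Big(1-\frac{\sin2u}{2u}\Big)-\cos^2(\omega t_0)\,\frac{\sin u}u\Big(\frac{\sin u}u-\cos u\Big).
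\end{equation}
The coefficient of $\cos^2(\omega t_0)$ is negative for $0<u<\pi$ and zero at $u=\pi$. The first term has its unique maximum at $u=\psi$, where it equals $\frac12(1-\cos2\psi)=V$.

The maximum over all windows is therefore $V$. Modulo the period it is attained only by $W_*$, which is rising, and by its shift through half a period, which is not. Since $T_W=T_0+O(\epsilon)$, we obtain $\Lambda(T,T)=\epsilon^2T_1^2V/T_0+O(\epsilon^3)$. In Theorem~\ref{thm:closed}, $\delta=O(\epsilon)$.
\epf

\subsection{Efficiency at maximal power output}
\pf{Proof of (ii)}
Put $A=\av a$ and $B=\av J$, and normalize by setting $p=\dot s/\sqrt{AB}$ and $j=J/B$. Let $\xi=\av{\theta p}$. We have $\xi>0$ because $P>0$, and $\xi\le\sqrt V$ by Proposition~\ref{prop:window}. Also $B\le q_0/(T_0-\epsilon T_1)$, and
\[
P=\frac{\epsilon^2T_1^2\xi^2B}{4\gamma}-\gamma\Big(\sqrt A-\frac{\epsilon T_1\xi\sqrt B}{2\gamma}\Big)^2 .
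\]
Comparison with (i) forces
\begin{equation}\label{eq:limits}
\xi\to\sqrt V,\qquad B\to\frac{q_0}{T_0},\qquad \frac{\sqrt{AB}}\epsilon\to\frac{q_0T_1\sqrt V}{2\gamma T_0}.
\end{equation}

To identify the limits of $p$ and $j$, we perturb the two functions in Proposition~\ref{prop:window}. Let $p_*=\theta\one_{W_*}/(\alpha\sqrt V)$ and $j_*=\one_{W_*}/\alpha$. We claim that as $\beta\downarrow0$, uniformly over measurable $f,g$ with $|f|,|g|\le1$,
\begin{equation}\label{eq:perturb}
\sqrt{\Lambda(\theta+\beta f,1+\beta g)}\le\sqrt V+\beta\av{fp_*}-\tfrac\beta2\sqrt V\av{gj_*}+o(\beta).
\end{equation}
Indeed, on any window the quantity $\big(\Var_W(\theta+\beta f)/(1+\beta g_W)\big)^{1/2}$ is within $O(\beta)$ of $\Var_W(\theta)^{1/2}$. Only windows with $\Var_W(\theta)\ge V-O(\beta)$ can therefore violate \eqref{eq:perturb}. By \eqref{eq:var}, these lie within $o(1)$ of one of the two maximizers. A window that is rising for $\theta+\beta f$ has $\int_{t_1}^t(\theta-\theta_W)\le2\beta\tau$ for all $t\in W$, which excludes the shifted maximizer. For $W$ near $W_*$, the quantity equals
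\[
\Var_W(\theta)^{1/2}+\beta\,\frac{((\theta-\theta_W)f)_W}{\Var_W(\theta)^{1/2}}-\frac\beta2\Var_W(\theta)^{1/2}g_W+O(\beta^2).
\]
The first term is at most $\sqrt V$. As $W\to W_*$, the coefficients of $\beta$ converge to those in \eqref{eq:perturb}, uniformly in $f$ and $g$. This proves the claim.

Proposition~\ref{prop:window} gives
\[
\xi+\beta\av{fp}\le\sqrt{\Lambda(\theta+\beta f,1+\beta g)}\,\sqrt{1+\beta\av{gj}} .
\]
Insert \eqref{eq:perturb}, and choose $f=\operatorname{sign}(p-p_*)$ and $g=\operatorname{sign}(j_*-j)$. We obtain
\[
\av{|p-p_*|}+\tfrac12\sqrt V\av{|j-j_*|}\le\frac{\sqrt V-\xi}\beta+o(1),
\]
where $o(1)$ depends only on $\beta$. Letting $\epsilon\to0$ and then $\beta\to0$ shows that $p\to p_*$ and $j\to j_*$ in $L^1$.

By \eqref{eq:limits}, $\av{|\dot s|}=O(\epsilon)$ and $\av a=O(\epsilon^2)$. So \eqref{eq:shape} follows from \eqref{eq:identities} and \eqref{eq:limits}. Integrating the positive part of the heat rate gives
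\[
\av{(\Qd)_+}=\epsilon\,\frac{q_0T_1}{4\gamma}\,\frac{1-\cos\psi}\psi+o(\epsilon).
\]
Dividing $P=\epsilon^2q_0T_1^2\sin^2\psi/(4\gamma T_0)+o(\epsilon^2)$ by this expression gives $\eta$.
\epf

\begin{remark}
Both formulas in \eqref{eq:source} correspond to using the whole period as the window. The optimal engine skips the part of the cycle in which the bath cools through its mean temperature, where stiffness earns little, and so gains in both power and efficiency. Its stiffness varies by an amount of order one, however small $\epsilon$ is. An expansion about a fixed harmonic trap therefore cannot detect it.
\end{remark}

\section{Concluding remarks}\label{sec:CR}
We determined the maximal power of overdamped engines of given mean stiffness, over all potentials and dimensions, as the value of a variational problem for scalar layers. Power per unit of stiffness is governed by one window of the temperature profile, and for continuous profiles harmonic traps do not reach the optimum.

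Several questions remain. The optimum is a many-body limit, and we do not know the sharp constant in a fixed dimension, or whether short-range interactions can approach it. Our constraint bounds an average of the curvature, and a pointwise bound on the Hessian may lead to a different value. When $\delta$ in \eqref{eq:closed} is large, Theorem~\ref{thm:reduction} is still exact, but we have no closed form. Finally, the identity $\bar q=\av{TJ}$ is specific to overdamped dynamics, and the underdamped model is not covered here.

\end{document}
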